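# How Shared Must a Confounder Be? An Exact Threshold for Partial Identification with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference with multiple treatments starts from the premise that unobserved confounders are shared among the treatments. Existing bounds assume more, namely that a fitted latent variable model describes the true confounder. We determine what the premise implies without that assumption. Call confounding *$d$-shared* if every feature of the confounder that is independent of all but $d$ treatments is independent of all of them. Suppose the observed treatments have the law of a linear $m$-factor model, Gaussian or not, with loadings in general position. For $d\le m$, which includes "no single-cause confounders", causal effects are unrestricted however many treatments are observed. At $d=m+1$ the factor model is forced. For Gaussian data with no treatment–confounder interaction, the ignorance region of Zheng, D'Amour and Franks is then sharp among confounders of any dimension, distribution and copula. For arbitrary loadings, a closure operation on the rows of the loading matrix determines exactly which interventions can be bounded.

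## 1 Introduction

Wang and Blei (2019) proposed that dependence among many treatments can be used to adjust for an unobserved confounder, provided that no confounder acts on a single cause. Ranganath and Perotte (2018) made a related assumption of shared confounding. The premise is attractive because it is weaker than unconfoundedness and can be debated on scientific grounds. It does not deliver point identification, as D'Amour (2019) and Ogburn et al. (2019) showed. Later identification results add auxiliary variables or null treatments (Miao et al., 2023), a parametric binary outcome (Kong et al., 2022), or a categorical confounder with a parametric outcome model (Saha et al., 2026).

Zheng, D'Amour and Franks (2021), hereafter ZDF, asked what can be learned short of point identification. They found that an identified latent variable model turns an unbounded ignorance region into a bounded one. Kang et al. (2023) extended this to multiple outcomes.

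These bounds, however, are derived from the latent variable model and not from the premise. Even a perfectly fitting factor model is only one of many ways to render the treatments conditionally independent. The uniqueness theorem of Anderson and Rubin (1956) compares it only with other linear factor models. This leaves a basic question open: *does shared confounding itself bound causal effects, and how widely must the confounder be shared?*

We answer this question when the observed treatments have a linear factor law. The answer has no intermediate regime. For each intervention, the premise gives either everything that knowledge of the factor model would give, or nothing. With $m$ factors in general position, the transition occurs when confounders of up to $m+1$ causes are excluded. Excluding single-cause confounders never bounds the effect of a treatment that loads on a factor.

Section 2 states the assumptions. Section 3 presents the threshold in the linear Gaussian setting, and Section 4 gives the general characterization. Section 5 treats approximate factor structure. Proofs are in the Appendix.

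## 2 Preliminaries

### 2.1 Setup

We observe treatments $T=(T_1,\dots,T_k)$ and a scalar outcome $Y$. The confounder $U$ takes values in an arbitrary standard Borel space. For $S\subseteq[k]$, we write $T_S$ for the treatments in $S$ and $T_{-S}$ for the rest. Covariates are suppressed and SUTVA is assumed. A *causal model* is a joint law of $(U,T,Y)$ with the observed $(T,Y)$ marginal.

**Assumption 1 (Latent ignorability).** For every nonempty $I\subseteq[k]$,
$$P(Y\in\cdot\mid do(t_I))=\int P(Y\in\cdot\mid t_I,t_{-I},u)\,P(dt_{-I},du).$$

**Assumption 2 (Conditional independence and positivity).** Given $U$, the treatments are independent and have almost everywhere positive densities.

For bounded $v$ and almost every $t_I$, these assumptions give
$$\mathbb E[v(Y)\mid do(t_I)]=\mathbb E\Big[v(Y)\,\frac{f(t_I)}{f(t_I\mid U)}\ \Big|\ T_I=t_I\Big].\tag{1}$$

### 2.2 Shared Confounding

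Counting arrows out of $U$ cannot express the premise. A single-cause confounder and a multi-cause confounder can always be merged into one variable with many arrows. The condition must therefore apply to every feature of $U$. Fix an integer $d\ge1$.

**Assumption 3 ($d$-shared confounding).** For every $S$ with $|S|\le d$ and every bounded $h$,
$$\mathbb E[h(U)\mid T_{-S}]=0\quad\Longrightarrow\quad \mathbb E[h(U)\mid T]=0.$$

Equivalently, consider any binary trait drawn with a probability determined by $U$. If the trait is independent of the treatments outside $S$, it must be independent of the whole treatment vector. The case $d=1$ is our formalization of "no single-cause confounders".

A causal model is *$d$-admissible* if it satisfies Assumptions 1–3. No restriction is placed on the dimension or law of $U$, or on how it affects $T$ and $Y$.

### 2.3 Partial Identification and Completeness

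We call $O$ *complete* for $U$ if $\mathbb E[h(U)\mid O]=0$ forces $h(U)=0$ for bounded $h$. Completeness of every $k-d$ treatments implies Assumption 3. Our positive results use only Assumption 3, while our counterexamples satisfy this stronger condition.

Using completeness to pass from an observed equation to a latent one is the idea behind proxy methods (Miao et al., 2018). The approach of Hu and Schennach (2008), applied to confounding by Deaner (2023), asks for two disjoint complete blocks and a third variable. Blocks of $k-d$ treatments can be arranged in this way only when $d\ge(k+1)/2$. Our threshold does not grow with $k$, and we use none of these results. Our positive argument ends in a functional equation for characteristic functions, in the tradition of Kotlarski (1967), but the competing model is not assumed to be additive.

Complete and incomplete distributions are known to lie arbitrarily close to one another (Canay et al., 2013; Andrews, 2017). Our negative results need more, because the perturbation must preserve both the observed law and conditional independence exactly.

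## 3 Confounding Bias in the Linear Gaussian Model

We begin with the observed law studied by ZDF:
$$T\sim N(0,\Sigma),\qquad \Sigma=BB^\top+\Lambda,\qquad Y\mid T\sim N(\beta^\top T,\sigma^2).\tag{2}$$
Here $B$ is $k\times m$ with rank $m\ge1$, $\Lambda$ is positive diagonal, and $\sigma>0$. Let $\mathcal T_d$ be the set of $\tau\in\mathbb R^k$ for which some $d$-admissible model has
$$\mathbb E[Y\mid T,U]=\tau^\top T+h(U)\tag{3}$$
for some function $h$.

When $U$ is the Gaussian factor and $h$ is linear, Theorem 1 of ZDF bounds the bias of each treatment contrast $\delta$. By the Woodbury identity, their worst-case bound is
$$\{\delta^\top(\beta-\tau)\}^2\le\sigma^2\,\delta^\top(\Lambda^{-1}-\Sigma^{-1})\,\delta.\tag{4}$$

**Theorem 1.** *Suppose the observed law is (2), $k\ge2m+1$, and every $m$ rows of $B$ are linearly independent.*

*(a) If $d\le m$, then $\mathcal T_d$ contains every $\tau\in\mathbb R^k$ outside finitely many proper affine subspaces. Each such $\tau$ arises from a model with a scalar confounder and constant unit-level effects, in which every $k-d$ treatments are complete for the confounder.*

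*(b) If $m+1\le d\le k-m$, then $\mathcal T_d$ is exactly the set of $\tau$ satisfying (4) for all $\delta$.*

Proof: See Appendix A.6.

The simplest failure below the threshold can be checked by hand. Take $k=3$, $B=(1,1,1)^\top$ and $\Lambda=I_3$. For $0<a<1$, put
$$\Lambda'=\operatorname{diag}\big(1-a,\ 1-a,\ 1+a/(a+2)\big).$$
Then $\Sigma-\Lambda'$ is positive semidefinite of rank two, with null vector $(1,1,-a-2)$. This gives a Gaussian two-factor model for the same treatments. Any two treatments are complete for its factors, so it has no single-cause confounder. Yet its bound (4) for the effect of $T_1$ diverges as $a\to1$. To reach every $d\le m$, the proof constructs non-Gaussian confounders.

## 4 Sensitivity Analysis for General Factor Laws

We now drop Gaussianity and general position. The next assumption concerns only the observed law.

**Assumption 4 (Factor law).** The treatments are distributed as $BV+\epsilon$, where:

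- $V,\epsilon_1,\dots,\epsilon_k$ are independent, and $V$ has a positive density on $\mathbb R^m$;
- each $\epsilon_j$ has a bounded, continuous, positive density $f_j$ and a characteristic function $\varphi_j$ without zeros;
- $B$ has rank $m$ after the deletion of any $d$ rows.

By *the factor model* we mean the choice $U=V$. The rank condition makes this choice $d$-shared (Appendix A.3). Gaussian, logistic, Laplace and Student noise are all allowed.

### 4.1 What Shared Confounding Identifies

Write $B_S$ for the rows of $B$ in $S$. Call $J\subseteq[k]$ *$d$-closed* if
$$\operatorname{rank}B_{J\cup C}=\operatorname{rank}B_J+|C|\qquad\text{for all }C\subseteq[k]\setminus J\text{ with }|C|\le d.\tag{5}$$
Start from $J=\emptyset$. While (5) fails, add to $J$ an inclusion-minimal violating set $C$. Call the result $J_d$.

The result is the smallest $d$-closed set, so the order of the steps is irrelevant. To see this, note that a minimal violating set carries a relation
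$$B_C^\top n+B_J^\top\alpha=0,\qquad n_j\ne0\text{ for every }j\in C.\tag{6}$$
If a $d$-closed set $J'\supseteq J$ did not contain $C$, then $C\setminus J'$ would violate (5) for $J'$.

Three cases illustrate the definition.

- The set $J_1$ consists of the zero rows of $B$.
- In general position, $J_d=\emptyset$ for $d\le m$, and $J_d=[k]$ for $d\ge m+1$.
- Let $m=4$, with rows $e_1,e_1,e_2,e_1+e_2$ followed by six generic rows. For $d=2$, the procedure adds $\{1,2\}$, then $\{3,4\}$, and stops. Treatments 3 and 4 enter only because 1 and 2 entered first.

From now on $J=J_d$, $\bar J=[k]\setminus J$ and $W=B_JV$.

Let $\mathcal M$ be the set of models for $(U,T)$ with the following properties. The confounder is $U=(W,Z)$ with $Z\in[0,1]$, and the treatments are independent given $U$. The pair $(W,T)$ has its factor-model law, $(Z,T_{\bar J})$ has a density given $W$, and $T_J-W$ is independent of $(U,T_{\bar J})$. We give $\mathcal M$ the total variation metric.

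**Theorem 2.** *Suppose Assumption 4 holds.*

*(a) In every $d$-admissible model there is a function $\tilde W$ of $U$ such that $(\tilde W,T)$ has the factor-model law of $(W,T)$, and $T_J-\tilde W$ is independent of $(U,T_{\bar J})$.*

*(b) If $\bar J\ne\emptyset$, then $\mathcal M$ has a dense subset on which positivity holds and every $k-d$ treatments are complete for $U$.*

Proof: See Appendices A.1–A.3.

Part (a) says that the factor model is forced on $J$. When $J=[k]$, the latent variable identification that ZDF assume becomes a conclusion.

Part (b) says that, up to closure, nothing else is forced. Indeed, any model obeying Assumption 2 and the conclusion of (a) is represented in $\mathcal M$, by writing $U$ as a function of $\tilde W$ and an independent uniform variable.

### 4.2 Bounds on the Causal Effects

We first leave the outcome mechanism unrestricted.

**Theorem 3.** *Suppose Assumption 4 holds, and let $I\subseteq[k]$ be nonempty.*

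*(a) If $I\subseteq J_d$, the intervention laws $P(Y\in\cdot\mid do(t_I))$ attained by $d$-admissible models are exactly those attained when the factor model is known to be true.*

*(b) If $I\not\subseteq J_d$, let $\Pi_{t_I}$ be any probability kernel with $\Pi_{t_I}\ll P(Y\in\cdot\mid T=t)$ for almost every $t$. There are $d$-admissible models $P_n$ with*
$$\int\big\|P_n(Y\in\cdot\mid do(t_I))-\Pi_{t_I}\big\|_{TV}\,f(t_I)\,dt_I\longrightarrow0.$$

Proof: See Appendix A.4.

For a binary outcome with $0<P(Y=1\mid T)<1$, case (b) means that every dose–response curve with values in $[0,1]$ is a limit of curves compatible with the data.

In case (a), the weight in (1) is $\omega=f(T_I)/\prod_{j\in I}f_j(T_j-W_j)$. Its law given $T$ is identified, and its copula with $Y$ given $T$ is free. For bounded $Y$, the rearrangement inequality therefore gives the sharp bound
$$\mathbb E[Y\mid do(t_I)]\le\mathbb E\Big[\int_0^1F^{-1}_{Y\mid T}(s)\,F^{-1}_{\omega\mid T}(s)\,ds\ \Big|\ T_I=t_I\Big].$$

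Without treatment–confounder interaction there is a simpler bound, which also needs no choice of copula.

**Theorem 4.** *Suppose Assumption 4 holds with $\epsilon_J\sim N(0,\Lambda_J)$, and $\mathbb EY^2<\infty$. Consider a $d$-admissible model with $\mathbb E[Y\mid T,U]=g(T)+h(U)$, where $g$ is arbitrary and $h(U)$ is integrable. Then the bias $b(t)=\mathbb E[Y\mid T=t]-g(t)$ has a version that is smooth in $t_J$. For almost every $t$ and all $\delta\in\mathbb R^J$,*
$$\{\delta^\top\nabla_Jb(t)\}^2\le\operatorname{Var}(Y\mid T=t)\ \delta^\top\{\Lambda_J^{-1}+\nabla_J^2\log f(t)\}\,\delta.\tag{7}$$

Proof: See Appendix A.5.

This combines Theorem 2(a) with the Cramér–Rao inequality and Tweedie's formula (Efron, 2011). Under (2), integrating (7) along a segment yields the ZDF bound for contrasts supported on $J$, now for nonlinear $g$ and $h$. The next result shows that these are the only bounded contrasts.

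**Theorem 5.** *Suppose the observed law is (2), and $B$ has rank $m$ after the deletion of any $d+1$ rows. The closure of $\mathcal T_d$ is the set of $\tau$ satisfying (4) for all $\delta$ supported on $J_d$. In particular, $\delta^\top\tau$ is bounded on $\mathcal T_d$ if and only if $\delta$ is supported on $J_d$.*

Proof: See Appendix A.6.

## 5 Robustness to Approximate Factor Structure

The threshold arises because some combination of $m+1$ treatments cancels the factors. That combination cannot be predicted from the other treatments, so under shared confounding it is unconfounded. The argument tolerates approximate cancellation if sharing is quantified. For a set $S$, suppose that
$$\operatorname{Var}\mathbb E[h(U)\mid T_S]\le\kappa^2\operatorname{Var}\mathbb E[h(U)\mid T_{-S}]\qquad\text{for all }h\in L^2.\tag{8}$$
The Gaussian factor model satisfies (8) with $\kappa=1$ when $B_S^\top\Lambda_S^{-1}B_S\preceq B_{-S}^\top\Lambda_{-S}^{-1}B_{-S}$. In that case, the law of $T_S$ given $V$ can be reproduced by adding noise to a linear function of $T_{-S}$.

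**Proposition 1.** *Let $(T,Y)$ have any law with finite variances and invertible $\Sigma=\operatorname{Cov}(T)$. Let $\beta$ and $\sigma^2$ be the least squares coefficient and residual variance. Suppose Assumption 2, (3) and (8) hold. Take $j\in S$ and $L=a^\top T_S$ with unit variance and $a_j>0$, and put*
$$\rho=\operatorname{sd}\big(\mathbb E[L\mid T_{-S}]\big),\qquad \ell=\big\{\operatorname{Cov}(T_j,L)-\operatorname{sd}(T_j)\sqrt{\kappa\rho}\,\big\}/a_j.$$
*If $\ell>0$, then $(\beta_j-\tau_j)^2\le\sigma^2\{1/\ell-(\Sigma^{-1})_{jj}\}$.*

Proof: See Appendix A.7.

Everything in this bound except $\kappa$ is observable. Under a factor law with $B_S^\top a=0$, we have $\rho=0$, and the bound equals (4) for every $\kappa$.

## 6 Discussion

An analyst who finds $m$ factors in general position and reports the ZDF bounds need not assume that those factors are the confounders. It suffices to argue that no confounder is confined to $m+1$ treatments, and no smaller number will do. Structured loadings can lower this requirement, and $J_d$ records exactly how far.

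The results have limits. They concern continuous treatments with a linear factor law, although Theorem 3 is unchanged by smooth monotone reparameterizations of individual treatments. Binary treatments raise different obstacles (Cui and Xu, 2026), and we have not treated general nonlinear factor models. The confounders in Theorem 2(b) come from a category argument and need not act smoothly. Quantitative restrictions such as (8) can therefore give bounds below the threshold. Finally, all statements are at the population level, and estimating $J_d$ remains open.

## Appendix A: Theory

### A.1 Proof of Theorem 2(a)

We use induction along the construction of $J_d$. The claim is empty for $J=\emptyset$. Suppose it holds for the current set $J$, with function $\tilde W$. Let $C$, $n$ and $\alpha$ be as in (6), and write $\varphi_C(\xi)=\prod_{j\in C}\varphi_j(\xi_j)$.

For $\xi\in\mathbb R^C$ and $s\in\mathbb R$, define the bounded function
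$$\phi(w,t_C)=\frac{\exp\{i(\xi+sn)^\top t_C+is\alpha^\top w\}}{\varphi_C(\xi+sn)}-\frac{\exp\{i\xi^\top t_C\}}{\varphi_C(\xi)}.$$
In the factor model, (6) gives $\mathbb E[\phi(B_JV,T_C)\mid V,T_{-C}]=0$. By the induction hypothesis, $\mathbb E[\phi(\tilde W,T_C)\mid T_{-C}]=0$ in the admissible model.

Put $h(U)=\mathbb E[\phi(\tilde W,T_C)\mid U]$. Since $T_C$ and $T_{-C}$ are independent given $U$, we have $\mathbb E[h\mid T_{-C}]=0$. Assumption 3, applied to real and imaginary parts, gives $\mathbb E[h\mid T]=0$. Hence, for every $\zeta\in\mathbb R^k$,
$$0=\mathbb E\big[he^{i\zeta^\top T}\big]=\varphi_J(\zeta_J)\,\mathbb E\big[h\exp\{i\zeta_J^\top\tilde W+i\zeta_{-J}^\top T_{-J}\}\big].$$
As $\varphi_J$ has no zeros, $\mathbb E[h\mid\tilde W,T_{-J}]=0$. It follows that $\mathbb E|h|^2=\mathbb E[h\,\overline{\phi(\tilde W,T_C)}]=0$.

Using regular conditional laws, let $g_j(x)=\mathbb E[e^{ixT_j}\mid U]/\varphi_j(x)$. The equation $h=0$ reads
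$$e^{is\alpha^\top\tilde W}\prod_{j\in C}g_j(\xi_j+sn_j)=\prod_{j\in C}g_j(\xi_j).\tag{9}$$
Almost surely this holds for all rational $(\xi,s)$, and so for all $(\xi,s)$ by continuity.

Taking $\xi=0$ shows that no $g_j$ vanishes, because every $n_j\ne0$. Dividing (9) at $\xi=xe_j$ by (9) at $\xi=0$ gives
$$g_j(x+sn_j)=g_j(x)\,g_j(sn_j).$$
Thus $g_j$ is continuous and multiplicative. Since $g_j(-x)=\overline{g_j(x)}$, it has modulus one. Therefore $g_j(x)=e^{ix\tilde W_j}$, where $\tilde W_j=-ig_j'(0)$ is a real measurable function of $U$.

Given $U$, each $T_j-\tilde W_j$ with $j\in J'=J\cup C$ now has the law of $\epsilon_j$. By conditional independence, $T_{J'}-\tilde W_{J'}$ has the law of $\epsilon_{J'}$ and is independent of $(U,T_{-J'})$. The characteristic function of $(\tilde W_{J'},T_{-J'})$ is then that of $T$ divided by $\varphi_{J'}$, exactly as in the factor model. This proves the claim for $J'$. ∎

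### A.2 Complete Confounders with a Prescribed Observed Law

We need the following construction twice, so we state it abstractly.

Let $W$ be a random vector with law $\nu$. Let $X\in\mathbb R^n$ have a jointly measurable conditional density $f(x\mid w)$ that is continuous and positive in $x$. Let $\mathcal P$ be the set of nonnegative $p\in L^1(\nu\otimes dz\otimes dx)$, with $z\in[0,1]$, such that

- $\int_0^1p(w,z,x)\,dz=f(x\mid w)$ almost everywhere, and
- $p(w,z,\cdot)$ is a product of univariate functions for almost every $(w,z)$.

Each $p$ defines a law of $(W,Z,X)$ under which the coordinates of $X$ are independent given $U=(W,Z)$.

Partition the coordinates of $X$ into $D$ and $A$, with $A\ne\emptyset$. Let $O'$ be drawn from a fixed kernel given $W$, conditionally independently of $(Z,X)$, and put $O=(O',X_A)$. The law of $(W,X,O)$ does not depend on $p$.

**Proposition 2.** *The space $\mathcal P$ is nonempty and complete. If $O$ is complete for $(W,X_D)$, then there is a dense $G_\delta$ subset of $\mathcal P$ on which $p>0$ almost everywhere and $O$ is complete for $U$.*

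*Proof.* Nonnegative product functions form a closed subset of $L^1(dx)$. A convergent sequence of functions $p$ has a subsequence converging in $L^1(dx)$ for almost every $(w,z)$. Hence $\mathcal P$ is closed in $L^1$, and so is a complete metric space.

**Step 0: Filling a remainder.** Dyadic cubes are half-open, and cubes of level $N$ have side $2^{-N}$. Suppose $s(w,x)$ is measurable, $0\le s\le f$, and $s$ is constant in $x$ on the cubes of some level.

Replace $f-s$ on each level-$N$ cube by its infimum over that cube. The resulting functions increase pointwise to $f-s$ as $N\to\infty$. Telescoping from any chosen starting level gives
$$f(x\mid w)-s(w,x)=\sum_Qc_Q(w)1_Q(x),\qquad c_Q\ge0.$$
The $c_Q$ are measurable, since the infima can be taken over rational points.

Split any interval of $z$-values into countably many intervals $\mathcal I_Q$, and use the function $c_Q1_Q/|\mathcal I_Q|$ on $\mathcal I_Q$. This is a product in $x$, and its total $z$-integral is $f-s$. Taking $s=0$ shows that $\mathcal P\ne\emptyset$.

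**Step 1: Approximation by step functions.** Fix $p\in\mathcal P$ and $\eta\in(0,1/4)$. Choose an integer $a\ge1$, as large as we like, so that $K=[-a,a)^n$ carries all but $\eta/3$ of the mass of $X$.

Let $\bar p$ and $\bar f$ be the averages in $x$ of $p1_K$ and $f1_K$ over level-$N$ cubes. Then $\bar p$ is a product in $x$, and $\int\bar p\,dz=\bar f$. For each $w$, $\bar f/f\to1$ uniformly on $K$ as $N\to\infty$. We can therefore choose $N$ and $c_0>0$ so that $\|\bar p-p1_K\|_1<\eta/3$ and, outside a set of $\nu$-measure $2\eta/3$,
$$\bar f\le(1+\eta/2)f\quad\text{and}\quad f\ge c_0\qquad\text{on }K.$$

The map $(w,z)\mapsto\bar p(w,z,\cdot)$ takes values in the cone of nonnegative level-$N$ product step functions on $K$. This cone lies in a finite-dimensional space, and its members that are strictly positive on $K$ are dense in it. We can thus approximate $\bar p$ in $L^1$ by a map $\hat p$ taking finitely many such positive values. By approximating its level sets with finite unions of rectangles, we can also make $\hat p$ constant in $z$ on the dyadic intervals of some level $M$.

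Take the approximation so close that $\|\hat p-\bar p\|_1<\eta/3$ and, outside a set of $\nu$-measure $\eta/3$, $\sup_K|\int\hat p\,dz-\bar f|\le\eta c_0/2$. Then $\|\hat p-p\|_1<\eta$. Moreover, there is a set $\mathcal W_0$ with $\nu(\mathcal W_0)\ge1-\eta$ on which
$$\int\hat p\,dz\le(1+\eta)f\quad\text{and}\quad f\ge c_01_K.$$

Increase $M$ until $2^{-M}<\eta$ and $P_p(Z\ge1-2^{-M})<\eta$. Define $q$ as follows.

- On $G=\mathcal W_0\times[0,1-2^{-M})$, set $q=(1-2\eta)\hat p$. Its $z$-integral is at most $(1-\eta)f$.
- Split half of the remaining $z$-interval into intervals $\mathcal J_Q$, one for each level-$N$ cube $Q$ of $[-a,a)^D$. On $\mathcal W_0\times\mathcal J_Q$, set $q=\eta c_0\,1\{x\in K,\ x_D\in Q\}/|\mathcal J_Q|$. Call the union of these sets $H$. The $z$-integral over $H$ is $\eta c_01_K\le\eta f$.
- For $w\in\mathcal W_0$, fill the remainder on the other half by Step 0. For $w\notin\mathcal W_0$, set $q=p$.

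If $D=\emptyset$, there is a single cube $Q$, of volume one. The function $q$ belongs to $\mathcal P$. Since $\int_G|q-p|\le3\eta$ and $P_p(G^c)\le2\eta$,
$$\|q1_G-p\|_1\le5\eta,\qquad P_q(G^c)\le5\eta,\qquad\|q-p\|_1\le10\eta.\tag{10}$$

Write $q=\lambda(w,z)\prod_jq_j(x_j\mid w,z)$ with probability densities $q_j$, and let $q_D=\prod_{j\in D}q_j$. On $G\cup H$, each $q_j$ with $j\in A$ is a level-$N$ step function, bounded below on $[0,1)$ by a common positive constant.

**Step 2: A correction that $(W,X_D)$ cannot detect.** Let $h(w,z)$ be the indicator of a rational box times a dyadic interval, and let $\varepsilon>0$. Define
$$\mathcal O_{h,\varepsilon}=\Big\{p\in\mathcal P:\ \mathbb E_p\big|h(U)-\mathbb E_p[\psi(O)\mid U]\big|<\varepsilon\ \text{ for some bounded }\psi\Big\}.$$
For fixed $\psi$, the displayed expectation is Lipschitz in $p$, so this set is open. In this step and the next we show that it is dense.

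Fix $p\in\mathcal P$. By the hypothesis and the Hahn–Banach theorem, the functions $\mathbb E[\psi(O)\mid W,X_D]$ with $\psi$ bounded are dense in $L^1$ of the law of $(W,X_D)$. Choose a bounded $\psi$ with
$$\mathbb E_p\big|\mathbb E_p[h-\psi\mid W,X_D]\big|<\varepsilon/4.$$
Let $C_0=1+\|\psi\|_\infty$. Apply Step 1 with $10C_0\eta<\varepsilon/4$, taking $M$ large enough that $h$ is constant in $z$ on level-$M$ intervals. Put
$$e(U)=h(U)-\mathbb E_q[\psi\mid U],\qquad\Delta(w,x_D)=\int1_G\,e\,\lambda\,q_D(x_D)\,dz.$$
The function $\Delta$ is bounded, vanishes outside $\mathcal W_0\times[-a,a)^D$, and is constant in $x_D$ on each cube $Q$. Because $O$ and $X_D$ are independent given $U$, (10) gives
$$\|\Delta\|_1=\mathbb E_q\big|\mathbb E_q[1_G(h-\psi)\mid W,X_D]\big|\le\varepsilon/4+5C_0\eta.$$

Define a bounded function $r(w,z)$ by
$$r=e\ \text{ on }G,\qquad r=-\frac{\Delta(w,Q)\operatorname{vol}(Q)}{\lambda\,|\mathcal J_Q|}\ \text{ on }\mathcal W_0\times\mathcal J_Q,\qquad r=0\ \text{ elsewhere}.$$
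On $\mathcal W_0\times\mathcal J_Q$ we have $q_D=1_Q/\operatorname{vol}(Q)$. Therefore
$$\int r\,\lambda\,q_D(x_D)\,dz=0\qquad\text{for all }w\text{ and }x_D.\tag{11}$$
Also $\mathbb E_q[|r|1_H]=\|\Delta\|_1$, so
$$\mathbb E_q|e-r|\le C_0P_q(G^c)+\|\Delta\|_1<\varepsilon/2.\tag{12}$$

**Step 3: Making the correction recoverable from $X_A$.** The $z$-range of $G\cup H$ consists of finitely many intervals, on each of which $q$ and $r$ do not depend on $z$. Split each interval into $2^{|A|-1}$ equal parts, labelled by the sign vectors $s\in\{\pm1\}^A$ with $\prod_js_j=1$. Every product of the $s_j$ over a nonempty proper subset of $A$ averages to zero over these labels.

For $L>N$, let $\chi_L$ alternate between $1$ and $-1$ on the level-$L$ intervals of $[0,1)$, and vanish elsewhere. Fix $j_0\in A$. Set $r_{j_0}=r$, and $r_j=1$ for the other $j\in A$. On $G\cup H$, replace the densities $q_j$ by
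$$q_j'=q_j+\theta s_jr_j\chi_L,\qquad j\in A,$$
and change nothing else. For small $\theta>0$, these are probability densities and $\|q'-q\|_1=O(\theta)$, both uniformly in $L$. The law of $U$ is unchanged.

Expanding the product and averaging over the signs gives
$$\int(q'-q)\,dz=\theta^{|A|}\prod_{j\in A}\chi_L(x_j)\int r\,\lambda\,q_D\,dz,$$
which is zero by (11). Thus $q'\in\mathcal P$.

Let $\psi_L=\theta^{-|A|}\prod_{j\in A}\chi_L(X_j)$. On $G\cup H$ we have $\int\chi_Lq_j'=\theta s_jr_j$, so $\mathbb E_{q'}[\psi_L\mid U]=r$ there. Off $G\cup H$, this conditional mean is bounded by $\theta^{-|A|}$. It tends to zero as $L\to\infty$, because $\int\chi_Lg\to0$ for every integrable $g$. By dominated convergence and (12),
$$\limsup_{L\to\infty}\ \mathbb E_{q'}\big|h-\mathbb E_{q'}[\psi+\psi_L\mid U]\big|\le\varepsilon/2+O(\theta).$$
Choosing $\theta$ small and then $L$ large gives $q'\in\mathcal O_{h,\varepsilon}$ with $\|q'-p\|_1\le11\eta$. Since $\eta$ can be arbitrarily small, $\mathcal O_{h,\varepsilon}$ is dense.

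**Step 4: Conclusion.** For each integer $l\ge1$, let $\mathcal O_l$ consist of the $p$ for which $\{p=0,\ \|x\|_\infty\le l\}$ has $\nu\otimes dz\otimes dx$-measure less than $1/l$. This set is open, because convergence in $L^1$ implies convergence in measure. It is dense by Step 1 with $a>l$, since $q>0$ on $G\times K$ and $G^c$ has $\nu\otimes dz$-measure at most $2\eta$.

By Baire's theorem, the intersection of all the sets $\mathcal O_l$ and $\mathcal O_{h,1/l}$ is a dense $G_\delta$. Any $p$ in it is positive almost everywhere. Suppose $v$ is bounded and $\mathbb E_p[v(U)\mid O]=0$. Then $v$ is orthogonal to every $\mathbb E_p[\psi(O)\mid U]$, and hence to every indicator $h$. The corresponding rectangles form a generating $\pi$-system, so $v(U)=0$. ∎

### A.3 Proof of Theorem 2(b)

Fix $S$ with $|S|\le d$. We first check that $T_{-S}$ is complete for $V$ in the factor model. If $\mathbb E[h(V)\mid T_{-S}]=0$, then
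$$\varphi_{-S}(\xi)\,\mathbb E\big[h(V)e^{i\xi^\top B_{-S}V}\big]=0\qquad\text{for all }\xi.$$
Since $B_{-S}$ has rank $m$, uniqueness of Fourier transforms gives $h(V)=0$. In particular, the factor model is $d$-shared.

We apply Proposition 2 with
$$X=T_{\bar J},\qquad D=S\cap\bar J,\qquad A=\bar J\setminus S,\qquad O'=T_{J\setminus S}.$$
Then $O=T_{-S}$, and $\mathcal P$ is identified with $\mathcal M$. The density $f(x\mid w)=\mathbb E[\prod_{j\in\bar J}f_j(x_j-B_jV)\mid W=w]$ is continuous and positive in $x$. The set $A$ is nonempty. Otherwise $J\supseteq[k]\setminus S$, so $B_J$ would have rank $m$, and any singleton in $\bar J$ would violate (5).

It remains to show that $T_{-S}$ is complete for $(W,T_D)$. Suppose $\phi$ is bounded and $\mathbb E[\phi(W,T_D)\mid T_{-S}]=0$. Put $\Phi(w,x)=\mathbb E\,\phi(w,x+\epsilon_D)$, which is continuous in $x$. Completeness for $V$ gives $\Phi(B_JV,B_DV)=0$ almost surely.

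By (5), the map $v\mapsto(B_Jv,B_Dv)$ is onto $\operatorname{col}(B_J)\times\mathbb R^D$. Since $V$ has a positive density, $\Phi(w,\cdot)\equiv0$ for $\nu$-almost every $w$.

Wiener's Tauberian theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Applied to the density of $\epsilon_D$, it gives $\phi(w,\cdot)=0$ almost everywhere. If $D=\emptyset$, then $\Phi=\phi$ and this last step is not needed.

Intersecting the dense $G_\delta$ sets for the finitely many $S$ completes the proof. ∎

### A.4 Proof of Theorem 3

(a) The factor model is $d$-admissible, which gives one inclusion. For the other, take any $d$-admissible model. By Theorem 2(a),
$$f(t_I\mid U)=\prod_{j\in I}f_j(t_j-\tilde W_j).$$
By (1), the intervention law therefore depends only on the law of $(\tilde W,T,Y)$. In the factor model, draw $Y$ given $(V,T)$ from the conditional law of $Y$ given $(\tilde W,T)$, evaluated at $(B_JV,T)$. This reproduces both the observed law and the intervention law.

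(b) Fix $j\in I\setminus J$. Use Step 0 of Appendix A.2 with $s=0$ and starting level $n$. In the resulting model, $Z$ determines a cube of side at most $2^{-n}$ containing $T_{\bar J}$. Let $\hat t_n(U)$ be the $j$th coordinate of its center, and put
$$E_n=\{(t,u):|t_j-\hat t_n(u)|>2^{-n}\}.$$
By Theorem 2(b), some model satisfying Assumptions 2 and 3 gives $E_n$ probability at most $1/n$. In that model, let $\pi_n(t)=P((t,U)\in E_n\mid T=t)$. Then $\pi_n(T)\to0$ in probability.

Write $P_t$ for the observed law of $Y$ given $T=t$. Let $\ell=d\Pi_{t_I}/dP_t$ and $\ell_n=\min\{\ell,1/(2\pi_n)\}$. If $\pi_n(t)\le1/2$, let $\Pi_t^n$ have density $\ell_n+1-\int\ell_n\,dP_t$ with respect to $P_t$. Otherwise let $\Pi_t^n=P_t$. In both cases $\pi_n\Pi_t^n\le P_t$. Also, $\|\Pi_T^n-\Pi_{T_I}\|_{TV}\to0$ in probability.

Given $(t,u)\in E_n$, draw $Y$ from $\Pi_t^n$. Otherwise draw it from $(P_t-\pi_n\Pi_t^n)/(1-\pi_n)$, read as $P_t$ when $\pi_n=1$. This preserves the observed law.

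Let $P^*$ draw $T_I$ from its marginal, independently of $(T_{-I},U)$. By Assumption 1, the integral in the theorem is at most
$$\mathbb E^*\big\|\Pi_T^n-\Pi_{T_I}\big\|_{TV}+P^*(E_n^c).$$
The law of $T$ under $P^*$ does not depend on $n$ and is absolutely continuous with respect to the observed law. Hence the first term tends to zero. The second is at most $2^{1-n}\sup f_j$. ∎

### A.5 Proof of Theorem 4

Let $\bar h=\mathbb E[h(U)\mid\tilde W,T_{\bar J}]$. By Theorem 2(a), $\bar h=\mathbb E[h(U)\mid\tilde W,T]$. Consequently $b(T)=\mathbb E[\bar h\mid T]$, and
$$\operatorname{Var}(\bar h\mid T)\le\operatorname{Var}(h(U)\mid T)\le\operatorname{Var}(Y\mid T).$$

For fixed $t_{\bar J}$, the law of $\tilde W$ given $T=t$ is proportional to
$$\exp\{t_J^\top\Lambda_J^{-1}w-w^\top\Lambda_J^{-1}w/2\}\,P(dw\mid t_{\bar J}).$$
This is an exponential family in $t_J$. Its log normalizer is $\log f(t)+t_J^\top\Lambda_J^{-1}t_J/2$, up to a function of $t_{\bar J}$.

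For almost every $t_{\bar J}$, $\bar h$ is integrable under $P(dw\mid t_{\bar J})$, and the Gaussian factor permits differentiation under the integral to all orders. Hence
$$\nabla_Jb(t)=\operatorname{Cov}(\Lambda_J^{-1}\tilde W,\bar h\mid t),\qquad\operatorname{Cov}(\Lambda_J^{-1}\tilde W\mid t)=\Lambda_J^{-1}+\nabla_J^2\log f(t).$$
The Cauchy–Schwarz inequality gives (7). ∎

### A.6 Proof of Theorems 1 and 5

Assumption 4 holds in both theorems, with $V\sim N(0,I_m)$ and $\epsilon\sim N(0,\Lambda)$. Let $\Omega=(\Lambda^{-1}-\Sigma^{-1})_{JJ}$.

**Validity.** For $\tau\in\mathcal T_d$, apply Theorem 4 with $b(t)=(\beta-\tau)^\top t$. This gives (4) for all $\delta$ supported on $J$. Equivalently,
$$\beta_J-\tau_J=\Omega a\quad\text{for some }a\text{ with }a^\top\Omega a\le\sigma^2.\tag{13}$$

**Attainment.** Take $\tau$ and $a$ satisfying (13). In the factor model, Gaussian conditioning gives
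$$\mathbb E[\Lambda_J^{-1}W\mid T]=\Omega T_J-(\Sigma^{-1})_{J\bar J}T_{\bar J},\qquad\operatorname{Cov}(\Lambda_J^{-1}W\mid T)=\Omega.$$
With an independent $\zeta\sim N(0,\sigma^2-a^\top\Omega a)$, define
$$Y=\beta^\top T+a^\top\Lambda_J^{-1}\big(W-\mathbb E[W\mid T]\big)+\zeta.$$
Then $(T,Y)$ has law (2), and
$$R:=Y-\tau^\top T=a^\top\Lambda_J^{-1}W+c^\top T+\zeta,$$
where $c_J=0$ and $c_{\bar J}=\beta_{\bar J}-\tau_{\bar J}+(\Sigma^{-1})_{\bar JJ}\,a$.

If $\bar J=\emptyset$, then (3) holds with $U=V$. This proves Theorem 1(b) and that case of Theorem 5.

Now suppose that $\bar J\ne\emptyset$ and $a^\top\Omega a<\sigma^2$. The vector $X=(T_{\bar J},R)$ has a nondegenerate Gaussian law given $W$, and $\epsilon_J$ is independent of $(W,X)$. We apply Proposition 2 with $O=T_{-S}$ and $X_D=(T_{S\cap\bar J},R)$. For this we need $T_{-S}$ to be complete for $(W,T_{S\cap\bar J},R)$.

It suffices that no linear combination of these variables, other than the zero random variable, is uncorrelated with $T_{-S}$. Indeed, the regression of $T_{-S}$ on a basis of their span then has a coefficient matrix of full column rank and an independent Gaussian residual. The Fourier argument at the start of Appendix A.3 then applies.

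A combination $\alpha^\top W+n^\top T_{S\cap\bar J}$ has covariance
$$B_{-S}\big(B_J^\top\alpha+B_{S\cap\bar J}^\top n\big)$$
with $T_{-S}$. By (5) and the rank of $B_{-S}$, this vanishes only when $n=0$ and $\alpha^\top W=0$.

A combination with coefficient one on $R$ has covariance in $(\Lambda c)_{-S}+\operatorname{col}(B_{-S})$. It is therefore enough that
$$(\Lambda c)_{-S}\notin\operatorname{col}(B_{-S}).\tag{14}$$
Pick $l\in\bar J\setminus S$, which is nonempty by Appendix A.3. Since $B$ retains rank $m$ after deleting $S\cup\{l\}$, we have $e_l\notin\operatorname{col}(B_{-S})$. So (14) fails only when $\tau_{\bar J}$ lies in a proper affine subspace.

Take $\tau_{\bar J}$ outside these finitely many subspaces, one for each $|S|\le d$. Proposition 2 then gives $U=(W,Z)$ for which positivity holds, every $T_{-S}$ is complete, and $T_1,\dots,T_k,R$ are conditionally independent. Setting $Y(t)=\tau^\top t+R$ defines a $d$-admissible model with constant effects. It satisfies (3) with $h(U)=\mathbb E[R\mid U]$.

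These $\tau$ are dense in the closed set (13), which proves Theorem 5. In Theorem 1(a), we have $J=\emptyset$, so $U=Z$ is scalar and (13) is no restriction. Deleting $d+1\le m+1$ rows leaves at least $m$ rows, so the rank condition holds. ∎

### A.7 Proof of Proposition 1

Let $e=T_j-\mathbb E[T_j\mid U]$ and $\lambda=\operatorname{Var}(e)$. Conditional independence and (3) give
$$\operatorname{Cov}(e,T_l)=\lambda1\{l=j\},\qquad\operatorname{Cov}(e,Y)=\lambda\tau_j.$$

Put $v=\mathbb E[L\mid U]$. Then $\mathbb E[v\mid T_{-S}]=\mathbb E[L\mid T_{-S}]$, so (8) yields
$$\operatorname{Var}(v)=\operatorname{Cov}\big(\mathbb E[v\mid T_S],L\big)\le\kappa\rho.$$
Since $\operatorname{Cov}(T_j,L)=a_j\lambda+\operatorname{Cov}(T_j,v)$, we obtain $\lambda\ge\ell$.

The remaining step is the usual omitted variable argument (Cinelli and Hazlett, 2020). The variable $\Xi=(\Sigma^{-1}T)_j-e/\lambda$ is uncorrelated with $T$ and has variance $1/\lambda-(\Sigma^{-1})_{jj}$. Its covariance with $Y-\beta^\top T$ is $\beta_j-\tau_j$. The Cauchy–Schwarz inequality and $\lambda\ge\ell$ give the result. ∎
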